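# How many treatment effects fit one bounded mismeasured confounder? A sharp bound under a logistic propensity score

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected covariate balancing (Wen and Yan, 2024) removes the bias due to a mismeasured confounder when the error distribution is known or replicates are available. We determine how much is lost when both are given up. Suppose that the propensity score is logistic, that one bounded confounder is measured once with an independent additive error of arbitrary distribution, and that all other covariates are exact. If half the range of the confounder is known to be at most $R$ residual standard deviations, then at most $\lfloor R^2\rfloor$ values of the average treatment effect on the treated fit the observed distribution. Examples attain this number whenever $R^2$ is not an integer. With two error-prone confounders there is no such bound.

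Under further boundedness and nondegeneracy conditions, and a bound on one quantile of the error, a list of $\lfloor R^2\rfloor$ estimates comes uniformly within $n^{-1/2}\exp(C\log n/\log\log n)$ of the truth. When $R^2$ is not an integer and these conditions are loose enough, no shorter list is uniformly consistent, and no list of fixed length improves the rate except through $C$.

## 1 Introduction

Entropy balancing (Hainmueller, 2012) and the covariate balancing propensity score (Imai and Ratkovic, 2014) weight the controls so that their covariate means match those of the treated. Entropy weights are exponential in the covariates, which ties them to the logistic propensity score model (Zhao and Percival, 2017).

When a covariate is recorded with error, balancing the recorded values leaves the true values unbalanced. Wen and Yan (2024) quantified this effect and corrected it. Their Theorem 3 shows that exponential weights in the recorded covariates balance the true ones as soon as the logistic slope is estimated consistently. Information about the error is therefore needed only to find the slope. They obtain it from a known moment generating function (MGF) or from replicates. Side information is likewise used in earlier corrections (Stefanski and Carroll, 1987; Huang and Wang, 2001; McCaffrey et al., 2013) and in recent work on single proxies (Vollmer et al., 2026). We ask how far it can be removed.

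Identification without side information goes back to Reiersøl (1950) for linear models; see also Ben-Moshe (2021). Schennach and Hu (2013) treated nonlinear regression with independent additive disturbances, which excludes a binary response. Küchenhoff (1995) and Shklyar (2015) studied logistic models with normal errors, of classical and Berkson type respectively.

The closest result is Theorem 1 of Gassiat et al. (2022), which allows arbitrary noise and, like our argument, uses complex zeros of MGFs. Applied to the pair formed by confounder and treatment, it gives uniqueness among models in which the MGFs of the confounder in the two groups have no common zero. Our examples show that this condition cannot be verified from data, and that imposing it can select the wrong effect. The rates in that paper concern the latent density and are logarithmic.

We make two contributions. First, for one bounded error-prone confounder and a logistic propensity score, we find the largest number of treatment effects that can fit the same data. No condition on zeros or on the error distribution is imposed. Second, over bounded classes of such models, we find the shortest list of estimates that is uniformly consistent, together with its minimax rate. We know of no earlier bound on either quantity.

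Section 2 sets up the problem. Section 3 counts the compatible effects, and Section 4 treats estimation. Section 5 gives a numerical illustration. All proofs are in the Supplementary Material that follows the conclusion.

## 2 Notation and Preliminary

### 2.1 Measurement error

Let $T\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(T)$. The covariates are $Z=(X,U^\top)^\top$. The scalar $X$ is latent, and $U\in\mathbb R^q$, $q\ge0$, is observed exactly. A *model* is a joint law of $(T,Z,Y(0),Y(1),\epsilon)$ with the following properties.

- **(A1)** The potential outcomes are integrable, and $\{Y(0),Y(1)\}\perp T\mid Z$.
- **(A2)** $\Pr(T=1\mid Z)=\operatorname{expit}(\alpha+\theta^\top Z)$, where $\theta=(\theta_x,\theta_u^\top)^\top$ and $\operatorname{expit}(x)=e^x/(1+e^x)$.
- **(A3)** The error $\epsilon$ is independent of $(T,Z,Y(0),Y(1))$.
- **(A4)** $X$ is bounded, and $\sigma^2=E\{\operatorname{Var}(X\mid U,T=0)\mid T=0\}>0$.

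We observe $n$ independent copies of $(T,X^*,U,Y)$, where $X^*=X+\epsilon$. Write $Z^*=(X^*,U^\top)^\top$. The error need not have a density or any moments. If it has a mean, that mean can be moved into $X$, so we do not centre it.

Two models are *equivalent* if they give the same law to the observed variables. We call $\theta_x$ the *slope*. The estimand is the average treatment effect on the treated (ATT), $\tau=E\{Y(1)-Y(0)\mid T=1\}$.

### 2.2 Exponential weights

By Bayes' rule, (A2) says that the law of $Z$ among the treated has density proportional to $e^{\theta^\top z}$ with respect to its law among the controls. We call this a *tilt* by $\theta$. With (A1), it gives

$$
\tau=E(Y\mid T=1)-\frac{E(Ye^{\theta^\top Z}\mid T=0)}{E(e^{\theta^\top Z}\mid T=0)}. \tag{1}
$$

If $Ee^{\theta_x\epsilon}<\infty$, then $Z$ may be replaced by $Z^*$ in (1). This is the population form of the corrected estimator of Wen and Yan.

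Conversely, take any law of $(T,Z,Y)$ with $Y$ bounded in which the treated law of $Z$ is a tilt of the control law. Given $Z$, draw $Y(t)$ from the law of $Y$ given $(Z,T=t)$, independently of $T$. Then (A1) and (A2) hold, and the law of $(T,Z,Y)$ is unchanged. Our examples are completed in this way.

### 2.3 Standardized range

Let $b$ be half the length of the smallest interval that carries $X$, and put

$$
\rho=b/\sigma .
$$

This ratio does not depend on the location or scale of $X$, and $\rho\ge1$. When $q=0$, a fair binary covariate among the controls has $\rho^2=1$, and a uniform one has $\rho^2=3$.

## 3 Impact of an Unknown Error Distribution

### 3.1 The number of compatible effects

**Theorem 1.** *Fix a law of $(T,X^*,U,Y)$, and consider the models satisfying (A1)–(A4) that generate it.*

*(1) These models have finitely many slopes, and the slope determines the ATT.*

*(2) For each $R\ge1$ there is a real number $\gamma$ such that those with $\rho\le R$ have*

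$$
\theta_x\in\Big\{\gamma,\ \frac\gamma2,\ \ldots,\ \frac{\gamma}{\lfloor R^2\rfloor}\Big\}.
$$

*Hence they give at most $\lfloor R^2\rfloor$ values of the ATT.*

Thus an infinite-dimensional unknown error distribution leaves only a finite ambiguity. If $R^2<2$, it leaves none.

The mechanism is as follows. Passing from the controls to the treated moves each complex zero of the MGF of $X$ horizontally by $-\theta_x$. The ratio of the two MGFs is identified, because the error cancels from it. Some zeros may cancel too, but the total displacement on each horizontal line survives. The data therefore determine $\theta_x$ times the number of zeros on each line.

A model with slope $\gamma/k$ turns out to need a multiple of $k$ zeros on every line. The next lemma shows that this forces $\rho^2\ge k$. Zeros are always counted with multiplicity.

**Lemma 1.** *Let $X$ lie in an interval of length $2b$, and let $k\ge1$ be an integer. If the number of zeros of $Ee^{zX}$ on every horizontal line in $\mathbb C$ is a multiple of $k$, then*

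$$
\operatorname{Var}(X)\le b^2/k .
$$

For $k=1$ this is the inequality of Popoviciu (1935). Equality holds for the Binomial$(k,1/2)$ law. The proof starts from an averaged form of the inequality of Obrechkoff (1923), which Eremenko and Fryntov (2016) established for polynomials with nonnegative coefficients. We prove the version for MGFs that we need.

### 3.2 Sharpness

**Theorem 2.**

*(1) Let $K\ge1$ be an integer and $R^2>K$. There are $K$ equivalent models with $\rho\le R$, binary outcomes and distinct ATTs. Hence the bound in Theorem 1(2) is attained whenever $R^2$ is not an integer.*

*(2) Let the error have a density $f$ with $f(w-1)\le Df(w)$ for some $D$ and all $w$, as every Student or Laplace density does. Let $q=0$, let $X\in\{0,1\}$ have odds $o\in(0,1/D)$ among the controls, and let $Y(0)=Y(1)=X$. For every $\theta_x<0$ there is an equivalent model with slope $\theta_x/2$ and nonzero ATT.*

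*(3) Allow $X$ and $\epsilon$ to be bivariate. For every $R>\sqrt2$ and every $K$, there are $K$ equivalent models with distinct ATTs. In each, every linear combination of the two covariates has half-range at most $R$ times its standard deviation among the controls.*

Part (2) shows that the ambiguity can persist over a half-line of slopes with the covariate and error laws held fixed. It covers the $t_3$ errors in the simulations of Wen and Yan. Part (3) shows that Theorem 1(2) requires a single error-prone covariate, which is the situation in both of their data analyses.

Boundedness cannot be dropped either. In the classical normal example, $X\mid T=t\sim N(t,v)$ and $\epsilon\sim N(0,1-v)$. The law of $(T,X^*)$ is the same for all $v\in(0,1)$, while the slope is $1/v$.

## 4 Estimation with an Unknown Error Distribution

By Theorem 2, no single estimate can be consistent in general. We therefore allow a list of estimates, as in list-decodable learning (Charikar et al., 2017).

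For $R\ge1$ and $B\ge2$, let $\mathcal C(R,B)$ be the class of models that satisfy (A1)–(A4) and

$$
\begin{gathered}
\rho\le R,\qquad \|Z\|_\infty\le B,\qquad \|\theta\|_\infty\le B,\qquad 0\le Y(0),Y(1)\le1,\\
\sigma^2\ge B^{-1},\qquad \operatorname{Var}(U\mid T=0)\succeq B^{-1}I_q,\\
B^{-1}\le\Pr(T=1)\le1-B^{-1},\qquad \Pr(|\epsilon|\le B)\ge 3/4 .
\end{gathered}
$$

The last condition is the only restriction on the error. Put

$$
a_n(C)=n^{-1/2}\exp\Big(\frac{C\log n}{\log\log n}\Big)=n^{-1/2+o(1)} .
$$

### 4.1 A list of estimates

For $t=0,1$ and $\omega\in\mathbb R^{1+q}$, define

$$
\Phi_t(\omega)=E(e^{i\omega^\top Z^*}\mid T=t),\qquad \Phi_{2+t}(\omega)=E(Ye^{i\omega^\top Z^*}\mid T=t).
$$

Let $\hat\Phi_j$ be the corresponding group averages, set to zero for an empty group. The distance $d$ between two such quadruples is the largest of the four $L^2$ distances on $[-1/B,1/B]^{1+q}$.

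Fix a sequence of models in $\mathcal C(R,B)$ whose values of $(\Phi,\theta,\tau)$ are dense among those of the class. This is possible because $L^2$ is separable. Let $\hat{\mathcal C}$ consist of the members of the sequence with

$$
d(\Phi,\hat\Phi)<\delta_n:=n^{-1/2}\log n .
$$

Put $K=\lfloor R^2\rfloor$. Choose $\hat\tau_1,\ldots,\hat\tau_K$ on the grid $n^{-1}\mathbb Z\cap[-1,1]$ to minimize the supremum, over $\hat{\mathcal C}$, of the distance from a model's ATT to the nearest $\hat\tau_k$. Ties, and the case of an empty $\hat{\mathcal C}$, are settled by a fixed rule.

**Theorem 3.** *There is a constant $C$, depending only on $R$, $B$ and $q$, such that*

$$
\sup_{\mathcal C(R,B)}\Pr\Big\{\min_{k\le\lfloor R^2\rfloor}|\hat\tau_k-\tau|>a_n(C)\Big\}\longrightarrow0 .
$$

The supremum includes models with multiple zeros, nearly cancelling zeros, and slopes arbitrarily close to zero.

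### 4.2 Lower bounds

**Theorem 4.** *Let $R>1$ and $B\ge4R^4$. There is $c>0$ with the following properties.*

*(1) Suppose that $R^2$ is not an integer and $K=\lfloor R^2\rfloor\ge2$. For every $n$ and any $K-1$ estimators $\hat\tau_k$,*

$$
\sup_{\mathcal C(R,B)}\Pr\Big\{\min_{k\le K-1}|\hat\tau_k-\tau|>c\Big\}\ge\frac1K .
$$

*(2) For every fixed $J$ and any $J$ estimators $\hat\tau_k$,*

$$
\sup_{\mathcal C(R,B)}\Pr\Big\{\min_{k\le J}|\hat\tau_k-\tau|>a_n(c)\Big\}\longrightarrow1 .
$$

The proof of (2) holds the covariate law, the slope and the error law fixed, and the error has the tails of $t_3$. The bound therefore applies even to an analyst who knows all three. In the worst case over the class, ignorance of the error distribution lengthens the list from one entry to $\lfloor R^2\rfloor$, and changes at most the constant in the rate.

### 4.3 Using a small amount of side information

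Side information is needed only to choose among finitely many possibilities, so very little suffices. Let $\check\theta_x$ be a pilot estimator of the slope. Select the first member of $\hat{\mathcal C}$ whose slope minimizes the distance to $\check\theta_x$ up to $1/n$, and let $\hat\tau$ be its ATT.

**Theorem 5.** *Fix a model in $\mathcal C(R,B)$ with $\theta_x\ne0$. If $\check\theta_x\to\theta_x$ in probability, then $\Pr\{|\hat\tau-\tau|>a_n(C)\}\to0$, with $C$ depending only on $R$, $B$ and $q$.*

For example, the pilot may be a logistic regression in a random validation subsample whose size tends to infinity arbitrarily slowly. The final rate is governed by the size of the main sample.

## 5 Numerical Illustration

Table 1 evaluates the models of Theorem 2(1), constructed in Section S3, with $K=4$ and $\gamma=1$. All four produce the same observed law, in which the unadjusted difference of mean outcomes is $0.231$.

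**Table 1.** Four equivalent models (population values).

| Support of $X$ | Slope | $\rho^2$ | ATT |
|---|---|---|---|
| $\{0,1\}$ | $1$ | 1.00 | 0 |
| $\{0,1,2\}$ | $1/2$ | 2.06 | 0.109 |
| $\{0,\ldots,3\}$ | $1/3$ | 3.14 | 0.148 |
| $\{0,\ldots,4\}$ | $1/4$ | 4.21 | 0.169 |

By Theorem 1, these are all the ATT values compatible with $\rho^2\le4.5$. The first model attributes the whole unadjusted difference to confounding. The last attributes almost three quarters of it to treatment. Only the first satisfies the condition of no common zeros, so imposing that condition gives the answer zero whichever model is true.

## 6 Conclusion

With one bounded error-prone confounder and a logistic propensity score, the side information used by corrected balancing can be removed at the cost of at most $\lfloor R^2\rfloor$ candidate effects. For non-integer $R^2$ this number cannot be lowered. Over $\mathcal C(R,B)$, a list of this length attains nearly the root-$n$ rate.

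Our estimator establishes what is attainable, but it is not a practical algorithm, and its constant comes from a compactness argument. It also relies on the logistic model, and we claim no double robustness. Computable weights with the same guarantee, and the best constant in the rate, remain to be found.

## Supplementary Material

### S1 Proof of Lemma 1

Let $\mu$ be the law of $X$, let $[x_-,x_+]$ be the smallest interval carrying it, and put $\ell(z)=Ee^{zX}$.

**Basic facts.** As $x\to\pm\infty$, the tilt of $\mu$ by $x$ converges weakly to the point mass at $x_\pm$. Hence, uniformly for bounded real $v$,

$$
\frac{\ell(x+iv)}{\ell(x)}\to e^{ivx_\pm},\qquad \frac{\ell'(x+iv)}{\ell(x+iv)}\to x_\pm . \tag{2}
$$

In particular, *every horizontal strip of finite height contains finitely many zeros of $\ell$*.

The zeros $z_j$ are nonreal and occur in conjugate pairs. Since $\ell$ has order at most one, Hadamard's theorem gives $\ell(z)=e^{cz}\prod_j(1-z/z_j)e^{z/z_j}$. Let $y_1\le y_2\le\cdots$ be the imaginary parts of the zeros in the upper half-plane. Then

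$$
\operatorname{Var}(X)=(\log\ell)''(0)=-\sum_jz_j^{-2}\le2\sum_jy_j^{-2}. \tag{3}
$$

In particular, *$\ell$ has a zero unless $X$ is constant*.

**Counting zeros.** We claim that, for every $y>0$,

$$
\sum_j(y-y_j)_+\le\frac{by^2}{2\pi}. \tag{4}
$$

Take $A$ so large that all zeros with $0\le\operatorname{Im}z\le y$ have $|\operatorname{Re}z|<A$. The function

$$
I(t)=\int_{-A}^A\log|\ell(x+it)|\,dx
$$

is continuous on $[0,y]$. Away from the finitely many $y_j$ in that interval,

$$
I'(t)=-\operatorname{Im}\int_{-A}^A\frac{\ell'}{\ell}(x+it)\,dx .
$$

Apply the argument principle to $[-A,A]\times[0,t]$. The bottom side contributes nothing, since $\ell>0$ there. By (2), as $A\to\infty$,

$$
\begin{aligned}
2\pi\,\#\{j:y_j<t\}&=I'(t)+\int_0^t\operatorname{Re}\Big\{\frac{\ell'}{\ell}(A+iv)-\frac{\ell'}{\ell}(-A+iv)\Big\}dv\\
&\le I'(t)+2bt+o(1),
\end{aligned}
$$

uniformly in $t\le y$. Integrate over $[0,y]$. Since $|\ell(x+iy)|\le\ell(x)$, we have $I(y)\le I(0)$, and (4) follows.

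**Using divisibility.** By hypothesis, $(y_j)$ consists of numbers $t_1\le t_2\le\cdots$, each repeated $k$ times. Then (4) gives $k\sum_{i\le m}(y-t_i)\le by^2/(2\pi)$. Taking $y=\pi km/b$ yields

$$
\sum_{i\le m}t_i\ge\frac{\pi km^2}{2b}=\sum_{i\le m}d_i,\qquad d_i=\frac{(2i-1)\pi k}{2b}.
$$

By convexity, $d_i^{-2}-t_i^{-2}\ge2t_i^{-3}(t_i-d_i)$. The weights $t_i^{-3}$ are positive and nonincreasing, and the partial sums of $t_i-d_i$ are nonnegative. Summation by parts therefore gives $\sum_{i\le m}t_i^{-2}\le\sum_{i\le m}d_i^{-2}$ for every $m$. By (3),

$$
\operatorname{Var}(X)\le2k\sum_{i\ge1}d_i^{-2}=2k\cdot\frac{4b^2}{\pi^2k^2}\cdot\frac{\pi^2}{8}=\frac{b^2}{k}.\qquad\square
$$

### S2 Proof of Theorem 1

Write $\ell_{t,u}(z)=E(e^{zX}\mid U=u,T=t)$. The laws of $U$ in the two groups have the same null sets, and (A2) gives

$$
\ell_{1,u}(z)=\ell_{0,u}(z+\theta_x)/\ell_{0,u}(\theta_x).
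$$

Let $N(u,y)<\infty$ be the number of zeros of $\ell_{0,u}$ on the line $\operatorname{Im}z=y$. Note that $N$, $\sigma$ and $\rho$ depend only on the control law of $Z$.

**Lemma 2.** *Let $\mu_1,\ldots,\mu_J$, $J\ge2$, be control laws of $Z$ that satisfy (A4) and give $U$ the same law. Let $c_1,\ldots,c_J$ be distinct real numbers. Suppose that, for almost every $u$ and all $y$,*

$$
c_1N_1(u,y)=\cdots=c_JN_J(u,y). \tag{5}
$$

*Then $c_j=\gamma/k_j$ for some $\gamma$ and distinct positive integers $k_j\le\rho_j^2$. In particular, $J\le\max_j\rho_j^2$.*

*Proof.* We may assume $c_1\ne0$. Since $\sigma_1>0$, there is a pair $(u,y)$ satisfying (5) with $N_1(u,y)>0$. Thus all $c_j$ are nonzero and have positive rational ratios. Write $c_j=\gamma/k_j$, where the positive integers $k_j$ have greatest common divisor one.

By (5), $N_j(u,y)/k_j$ does not depend on $j$. Its product with each of $k_1,\ldots,k_J$ is an integer, so it is an integer by Bézout's identity. Lemma 1 now gives $\operatorname{Var}_{\mu_j}(X\mid U=u)\le b_j^2/k_j$ for almost every $u$. Integrating over $u$ gives $k_j\le\rho_j^2$. $\square$

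**The relation between equivalent models.** Mark the second of two equivalent models by tildes, and let $\varphi$ denote the characteristic function of the error. For almost every $u$, both values of $t$ and all real $\omega$,

$$
\ell_{t,u}(i\omega)\varphi(\omega)=\tilde\ell_{t,u}(i\omega)\tilde\varphi(\omega).
$$

Both $\varphi$ and $\tilde\varphi$ are nonzero near the origin. Cross-multiplication and the identity theorem give

$$
\ell_{1,u}(z)\,\tilde\ell_{0,u}(z)=\tilde\ell_{1,u}(z)\,\ell_{0,u}(z),\qquad z\in\mathbb C. \tag{6}
$$

Let $S$ and $\tilde S$ be the sums of the zeros of $\ell_{0,u}$ and $\tilde\ell_{0,u}$ on $\operatorname{Im}z=y$. On that line, the zeros of the left side of (6) sum to $S-\theta_xN+\tilde S$. Those of the right side sum to $\tilde S-\tilde\theta_x\tilde N+S$. Hence (6) implies

$$
\theta_xN(u,y)=\tilde\theta_x\tilde N(u,y)\quad\text{for all }y. \tag{7}
$$

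By (7) and Lemma 2, equivalent models with $\rho\le R$ have at most $\lfloor R^2\rfloor$ slopes. If there are at least two, applying the lemma to all of them gives the form stated in part (2). If there is only one, take it as $\gamma$.

**The slope determines the ATT.** The function

$$
A_u(z)=E(Ye^{zX}\mid U=u,T=0)/\ell_{0,u}(z)
$$

is meromorphic. For small imaginary $z$, it equals the same ratio with $X^*$ in place of $X$. It is therefore common to equivalent models, for almost every $u$. By (A1) and (A2), $\tau=E\{Y-A_U(\theta_x)\mid T=1\}$.

**Finiteness without a bound on $\rho$.** Suppose that an infinite sequence of equivalent models has distinct slopes, the first of them nonzero. Fix $u$ outside the countably many null sets above, such that $X$ given $U=u$ is nonconstant in the first model. By (7), the slopes equal a fixed number divided by distinct positive integers. They therefore tend to zero.

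Let $\delta$ be the total variation distance between the laws of $X^*$ given $U=u$ in the two groups. Then $\delta>0$. Otherwise $\ell_{1,u}=\ell_{0,u}$ in the first model, whereas a nonzero tilt changes a nondegenerate law. Choose $A$ so that both laws put mass at most $\delta/8$ outside $[-A,A]$.

Take any model in the sequence. Averaging over $\epsilon$ shows that some translate of $[-A,A]$ misses $X$ with conditional probabilities, in the two groups, that sum to at most $\delta/4$. Conditioned further on that interval, the two laws of $X$ have likelihood ratio at least $e^{-2A|\theta_x|}$. Their distance is then at most $2A|\theta_x|$. Adding independent noise cannot increase total variation, so

$$
\delta\le\delta/4+2A|\theta_x| .
$$

The slopes are thus bounded away from zero, a contradiction. $\square$

### S3 Proof of Theorem 2

**Part (1).** Let $\Pr(T=1)=1/2$ and $0<\gamma\le1$. Let $V$ be binary with $\Pr(V=1\mid T=t)=\operatorname{expit}(t\gamma)$. For $1\le j<k\le K$, let $\xi_{jk}$ be Bernoulli with mean $\operatorname{expit}(j\gamma/k)$, independent of one another and of $(T,V)$. Put $\eta_k=\sum_{j<k}\xi_{jk}$, with $\eta_1=0$. The observed variables are $T$,

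$$
Y=V,\qquad X^*=V+\eta_1+\cdots+\eta_K .
$$

If $q>0$, add an independent $U$ that is uniform on $\{-1,1\}^q$.

In the $k$th model, set

$$
X=V+\eta_k,\qquad \epsilon=\sum_{l\ne k}\eta_l .
$$

Then $\epsilon$ is independent of $(T,X,Y)$. Up to constants, the MGFs of $X$ among the controls and the treated are

$$
\prod_{j=0}^{k-1}(1+e^{z+j\gamma/k})\qquad\text{and}\qquad\prod_{j=1}^{k}(1+e^{z+j\gamma/k}).
$$

The second is the first evaluated at $z+\gamma/k$. The treated law is therefore the tilt of the control law by $\gamma/k$. Complete the model as in Section 2.2. By (1),

$$
\tau_k=\operatorname{expit}(\gamma)-\operatorname{expit}(\gamma/k), \tag{8}
$$

and these values are distinct. Finally, $b=k/2$ and $\sigma^2\ge k/\{4\cosh^2(\gamma/2)\}$. Thus $\rho^2\le K\cosh^2(\gamma/2)\le R^2$ for small $\gamma$.

**Part (2).** Integrating the inequality for $f$ shows that $D\ge1$. Put $o'=oe^{\theta_x/2}<1/D$ and

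$$
\tilde f(w)=(1+o')\sum_{j\ge0}(-o')^jf(w-j).
$$

The series converges in $L^1$, and pairing consecutive terms shows that $\tilde f\ge0$. Moreover,

$$
f(w)=\{\tilde f(w)+o'\tilde f(w-1)\}/(1+o').
$$

So $\tilde f$ is a density, and we may write $\epsilon=\xi+\tilde\epsilon$ with independent terms, where $\xi$ is Bernoulli with odds $o'$.

The MGF of $\tilde X=X+\xi$ in group $t$ is proportional to $(1+oe^{z+t\theta_x})(1+oe^{z+\theta_x/2})$. Hence $\tilde X$ has slope $\theta_x/2$. By (1), the new ATT is

$$
\operatorname{expit}(\log o+\theta_x)-\operatorname{expit}(\log o+\theta_x/2)\ne0 .
$$

**Part (3).** Keep the variables of part (1). Let $V'$ be binary with mean $\operatorname{expit}(t)$ in group $t$, independent of them given $T$. Let $\zeta_1,\ldots,\zeta_K$ be independent fair signs, independent of everything else. For $\lambda>0$, put

$$
W_l=(-\lambda\gamma\zeta_l/l,\ \eta_l+\lambda\zeta_l),\qquad X^*=(V',V)+\sum_lW_l .
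$$

The $k$th model has $X=(V',V)+W_k$ and $\epsilon=\sum_{l\ne k}W_l$.

The likelihood ratio of $(V',V+\eta_k,\zeta_k)$ between the groups is proportional to

$$
\exp\{V'+\gamma(V+\eta_k)/k\}=\exp(X_1+\gamma X_2/k).
$$

Thus (A2) holds with coefficient vector $(1,\gamma/k)$, and the ATT is again (8).

The invertible linear image $(X_1+\gamma X_2/k,\ X_2/\lambda)$ of $X$ lies within distance $\gamma+K/\lambda$ of $(V',\zeta_k)$. Among the controls, $V'$ and $\zeta_k$ are independent fair two-point variables. Each combination of them with a unit coefficient vector has standard deviation at least $1/2$, and half-range at most $\sqrt2$ standard deviations. Taking $\gamma$ small and $\lambda$ large proves the claim. $\square$

### S4 Proofs of Theorems 3 and 5

In this section all models belong to $\mathcal C(R,B)$, and constants may depend on $R$, $B$ and $q$. When $q=0$, the arguments involving $U$ are vacuous. For $t=0,1$ and complex $s$, put

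$$
L_t(s)=E(e^{s^\top Z}\mid T=t),\qquad L_{2+t}(s)=E(Ye^{s^\top Z}\mid T=t).
$$

For two models, $z\in\mathbb C$ and $v,w\in\mathbb C^q$, define

$$
F_{jk}(z,v,w)=L_j(z,v)\tilde L_k(z,w)-\tilde L_j(z,v)L_k(z,w),\qquad 0\le j,k\le3 .
$$

Let $\Delta_r$ be the maximum of all $|F_{jk}|$ over $\|(z,v,w)\|_\infty\le r$.

The first step is polynomial extrapolation, a device used in deconvolution by Meister (2007) and Gassiat et al. (2022).

**Lemma 3.** *For each $r\ge1$ there is $C$ such that, for large $n$, any two models with $d(\Phi,\tilde\Phi)\le2\delta_n$ have $\Delta_r\le a_n(C)$.*

*Proof.* For $|\omega|\le1/B$, we have $|\varphi(\omega)|\ge\frac34\cos1-\frac14>\frac18$, and likewise for $\tilde\varphi$. For real arguments,

$$
\varphi(\omega)\tilde\varphi(\omega)F_{jk}(i\omega,iv,iw)=\Phi_j(\omega,v)\tilde\Phi_k(\omega,w)-\tilde\Phi_j(\omega,v)\Phi_k(\omega,w).
$$

So $F_{jk}$ has $L^2$ norm at most $C\delta_n$ on the imaginary cube $i[-1/B,1/B]^{1+2q}$.

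The function $F_{jk}$ is the Laplace transform of a signed measure of total variation at most two on a fixed bounded set. On the polydisc of radius $r$, it differs from its Taylor polynomial $P$ of degree $m-1$ by at most $C^m/m!$.

Expand $P$ in products of Legendre polynomials on the imaginary cube. The Legendre polynomial of degree $l$ is bounded at $z\in\mathbb C$ by $(2|z|+1)^l$. Hence the maximum of $|P|$ on the polydisc is at most $C^m$ times its $L^2$ norm on the cube. Altogether,

$$
\Delta_r\le C^m(\delta_n+1/m!).
$$

Take $m=\lceil\log n/\log\log n\rceil$. Then $m!=n^{1+o(1)}$ and, for large $n$, $\log n\le e^m$. $\square$

**Lemma 4.** *Let $r\ge B+2$, $h=\tilde\theta-\theta$ and $\Lambda=\log L_0$. For real $s$ with $\|s\|_\infty\le1$,*

$$
\|\nabla_u\Lambda(s+\tilde\theta)-\nabla_u\Lambda(s+\theta)\|\le C\Delta_r, \tag{9}
$$

*where $\nabla_u$ acts on the last $q$ coordinates. Moreover,*

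$$
\|h\|+|\tilde\tau-\tau|\le C(|h_x|+\Delta_r). \tag{10}
$$

*Proof.* Differentiate $F_{tt}$ in $v$ at $w=v$ and use Cauchy's estimate. This gives $\|\nabla_u\log L_t-\nabla_u\log\tilde L_t\|\le C\Delta_r$ on $[-B-1,B+1]^{1+q}$, for $t=0,1$. Therefore

$$
\begin{aligned}
\nabla_u\Lambda(s+\theta)=\nabla_u\log L_1(s)&=\nabla_u\log\tilde L_1(s)+O(\Delta_r)\\
&=\nabla_u\tilde\Lambda(s+\tilde\theta)+O(\Delta_r)=\nabla_u\Lambda(s+\tilde\theta)+O(\Delta_r),
\end{aligned}
$$

which is (9).

At $s=0$, (9) reads $H_{uu}h_u+H_{ux}h_x=O(\Delta_r)$, where $H=\int_0^1\nabla^2\Lambda(\theta+th)\,dt$. This matrix is an average of covariance matrices of $Z$ under tilts whose densities are bounded below. Thus $H$ is bounded and $H_{uu}\succeq cI_q$, which bounds $\|h\|$.

By (1), $\tau=L_3(0)-L_2(\theta)/L_0(\theta)$. The bound for $\tau$ follows from the bounds on $F_{30}(0,0,0)$ and $F_{20}(\theta_x,\theta_u,\theta_u)$, because $\tilde L_2/\tilde L_0$ is uniformly Lipschitz on $[-B,B]^{1+q}$. $\square$

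The next lemma is the stable form of Theorem 1(2).

**Lemma 5.** *There are $r\ge B+2$, $C$ and $\eta>0$ with the following properties.*

*(a) If $|\tilde\theta_x-\theta_x|\le\eta|\theta_x|$, then $|\tilde\theta_x-\theta_x|\le C\Delta_r$.*

*(b) If $\lfloor R^2\rfloor+1$ models have $\Delta_r\le\Delta$ pairwise, then two of their slopes differ by at most $C\Delta$.*

*Proof.* **Step 1: a limiting configuration.** Suppose that one of the assertions fails for every choice of constants. Put $J=2$ for (a), and $J=\lfloor R^2\rfloor+1$ for (b). For each large $m$ there are then $J$ models, with slopes $c_{jm}$, such that

$$
|c_{im}-c_{jm}|>mD_m\qquad(i\ne j), \tag{11}
$$

where $D_m$ is their largest pairwise $\Delta_m$. In case (a), we also have $|c_{2m}-c_{1m}|\le|c_{1m}|/m$. Put $\kappa_m=\max_j|c_{jm}|>0$. By (11), $D_m\le2\kappa_m/m\to0$.

Pass to a subsequence along which the control laws of $Z$ converge weakly to laws $\mu_j$, the vectors $\theta$ converge, $\kappa_m\to\kappa$, and $c_{jm}/\kappa_m\to c_j$. The functions $L_0$ and $L_1$ then converge locally uniformly. Their limits satisfy $F_{00}\equiv F_{10}\equiv0$ for each pair. Setting $z=0$ and $w=0$ shows that, in each group, all the limits give $U$ the same law.

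The half-range $b$ is lower semicontinuous under weak convergence. The residual variance $\sigma^2$ is upper semicontinuous, being the infimum of $E\{X-g(U)\}^2$ over bounded continuous $g$. Hence each $\mu_j$ has $\sigma_j^2\ge1/B$ and $\rho_j\le R$.

**Step 2: restriction to a line.** Fix $i\ne j$, and mark the $j$th model by tildes. At stage $m$, put

$$
\beta_m=h_u/h_x,\qquad v_m=\theta_u-\theta_x\beta_m=\tilde\theta_u-\tilde\theta_x\beta_m .
$$

By (10) and (11), these vectors are bounded. We may assume that they converge, to $\beta$ and $v$ say, for each of the finitely many pairs. Define

$$
\ell_m(z)=L_0(z,v_m+z\beta_m),\qquad \tilde\ell_m(z)=\tilde L_0(z,v_m+z\beta_m).
$$

These converge locally uniformly to functions $\ell$ and $\tilde\ell$. Up to positive factors, the limits are MGFs of $X+\beta^\top U$ under tilts of $\mu_i$ and $\mu_j$. That variable is bounded and nonconstant. By Section S1, each limit has at least one zero, and finitely many in every horizontal strip of finite height.

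Put

$$
G_m(z)=\frac{\ell_m(z+c_{im})\,\tilde\ell_m(z)}{\ell_m(c_{im})},\qquad \tilde G_m(z)=\frac{\tilde\ell_m(z+c_{jm})\,\ell_m(z)}{\tilde\ell_m(c_{jm})}.
$$

Since $\ell_m(z+c_{im})/\ell_m(c_{im})=L_1(z,z\beta_m)$, and likewise with tildes, we have on every compact set

$$
G_m(z)-\tilde G_m(z)=F_{10}(z,z\beta_m,v_m+z\beta_m)=O(D_m). \tag{12}
$$

**Step 3: the $c_j$ are distinct.** Fix $y$, and let $N(y)$ and $\tilde N(y)$ count the zeros of $\ell$ and $\tilde\ell$ on $\operatorname{Im}z=y$. Choose a closed strip around this line that contains no other zeros of $\ell\tilde\ell$. Within it, choose a rectangle $Q$ around those zeros that extends more than $B+1$ beyond them on both sides.

Apply Hurwitz's theorem on $Q$ lengthened by $B$ at each end. For large $m$, the functions $\ell_m$ and $\tilde\ell_m$ have exactly $N(y)$ and $\tilde N(y)$ zeros there, all close to those of the limits. Let $S_m$ be the sum of all these zeros. The zeros of $G_m$ in $Q$ then sum to $S_m-N(y)c_{im}$, and those of $\tilde G_m$ sum to $S_m-\tilde N(y)c_{jm}$.

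Both $G_m$ and $\tilde G_m$ stay bounded away from zero on $\partial Q$. The residue theorem, (12) and Cauchy's estimate give

$$
\tilde N(y)c_{jm}-N(y)c_{im}=\frac1{2\pi i}\oint_{\partial Q}z\Big(\frac{G_m'}{G_m}-\frac{\tilde G_m'}{\tilde G_m}\Big)dz=O(D_m). \tag{13}
$$

Dividing by $\kappa_m$ and passing to the limit yields

$$
N(y)c_i=\tilde N(y)c_j\quad\text{for all }y. \tag{14}
$$

Some $c_i$ equals $\pm1$. Using (14) with this $i$ and a line with $N(y)>0$ shows that every $c_j$ is nonzero.

Now suppose $c_i=c_j$ for some pair, and take $y$ with $N(y)>0$. By (14), $\tilde N(y)=N(y)$. Then (13) gives $c_{im}-c_{jm}=O(D_m)$, contrary to (11). So the $c_j$ are distinct. In case (a) we have $c_1=c_2$, and this contradiction proves (a).

**Step 4: the limits satisfy (5).** Fix a pair, and suppose first that $\kappa>0$. In the limit, for $t=0,1$ and all $z$ and $w$,

$$
L_t(z,w)\tilde L_0(z,0)=\tilde L_t(z,w)L_0(z,0).
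$$

By uniqueness of the Fourier transform in $w$,

$$
\ell_{t,u}(z)\tilde L_0(z,0)=\tilde\ell_{t,u}(z)L_0(z,0)
$$

for almost every $u$. This holds first on a countable dense set of $z$, and then for all $z$ by continuity. Thus (6) holds, and so does (7). The limiting slopes are $\kappa c_i$ and $\kappa c_j$, which gives (5).

Suppose instead that $\kappa=0$. Then $h\to0$ by (10). Divide (9) by $|h_x|$, use (11), and pass to the limit. With $\Lambda$ now the log-MGF of $\mu_i$ and $e=(1,\beta^\top)^\top$, we obtain

$$
\nabla_u(e^\top\nabla\Lambda)=0
$$

on an open set, and hence on $\mathbb R^{1+q}$ by analyticity. It follows that $\Lambda(ze+(0,w))=\Lambda(ze)+\Lambda(0,w)$ for real $z$ and $w$. In other words, $X+\beta^\top U$ is independent of $U$ under $\mu_i$. By symmetry, the same holds under $\mu_j$.

Consequently, for almost every $u$, the functions $\ell$ and $\ell_{0,u}$ differ by a factor without zeros, and so do $\tilde\ell$ and $\tilde\ell_{0,u}$. Equation (14) is then (5).

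In both cases Lemma 2 gives $J\le R^2$. This contradicts $J=\lfloor R^2\rfloor+1$ and proves (b). $\square$

**Proof of Theorem 3.** Let $\mathcal E_n$ be the event that the true model has $d(\Phi,\hat\Phi)<\delta_n$. Both groups have at least $n/(2B)$ members with probability tending to one, uniformly over the class. Given such group sizes, each $\hat\Phi_j$ has mean squared $L^2$ error $O(1/n)$. By Markov's inequality, $\Pr(\mathcal E_n)\to1$ uniformly.

Any two members of $\hat{\mathcal C}$ are within $2\delta_n$ of each other. Lemmas 3 and 5(b), together with (10), give a constant $C_1$ such that, for large $n$, any $K+1$ members include two whose ATTs differ by at most $a_n(C_1)$.

A maximal set of these ATT values with all gaps larger than $a_n(C_1)$ therefore has at most $K$ elements. Every other value is within $a_n(C_1)$ of one of them. By its minimizing property, the list comes within $a_n(C_1)+1/n$ of every ATT from $\hat{\mathcal C}$. On $\mathcal E_n$, the true ATT is a limit of such values. $\square$

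**Proof of Theorem 5.** On $\mathcal E_n$, the true slope is a limit of slopes from $\hat{\mathcal C}$. The selected slope therefore satisfies

$$
|\tilde\theta_x-\theta_x|\le2|\check\theta_x-\theta_x|+1/n .
$$

With probability tending to one, this is at most $\eta|\theta_x|$. Apply Lemmas 3 and 5(a), and then (10), to the true and the selected model. $\square$

### S5 Proof of Theorem 4

**Part (1).** The $K$ models of Theorem 2(1) have $|X|\le K$, $|\epsilon|\le K^2$ and $\sigma^2\ge1/(4R^2)$. They belong to $\mathcal C(R,B)$ when $B\ge4R^4$.

Let $c$ be less than half the smallest gap between their ATTs. Any $K-1$ numbers miss at least one of these values by more than $c$. The data have the same law in all $K$ models, so the $K$ failure probabilities sum to at least one.

**Part (2).** Let $\Pr(T=1)=1/2$, $\theta_x=1$ and $\theta_u=0$. Let $U$ be uniform on $\{-1,1\}^q$ and independent of everything else. Among the controls, let $X$ be uniform on $[-1,1]$ with probability $\nu>0$, and a fair sign otherwise. For small $\nu$, we have $\rho\le R$.

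Give the error the density

$$
f(w)\propto\Big\{\frac{\cosh1-\cos(\lambda w)}{1+\lambda^2w^2}\Big\}^2,
$$

with $\lambda$ so large that $\Pr(|\epsilon|\le1)\ge3/4$. This density lies between two positive multiples of $(1+w^4)^{-1}$, so $\varphi$ has two bounded continuous derivatives. It is also entire of exponential type $\Omega=2\lambda$. By the Paley–Wiener theorem, $\varphi$ vanishes outside $[-\Omega,\Omega]$.

*The perturbation.* Let $m$ be even, with $m\sim\log n/(3\log\log n)$. Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put

$$
P(s)=\mathsf T_m(is/\Omega),\qquad \varrho=\Omega^{-1}+(1+\Omega^{-2})^{1/2}>1 .
$$

The polynomial $P$ is real and even, and its nonzero coefficients have one sign. Their absolute values sum to $|P(1)|=(\varrho^m+\varrho^{-m})/2$.

Let $\psi$ be the density of the average of $m+1$ independent uniform variables on $[-1,1]$. Differentiating $j$ of its convolution factors gives $\|\psi^{(j)}\|_\infty\le(m+1)^{j+1}$ for $j\le m$. Put $g=P(d/dx)\psi$, with $g(\pm1)=0$. Then $g$ is supported in $[-1,1]$, and

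$$
\|g\|_\infty\le\varrho^m(m+1)^{m+1}=n^{1/3+o(1)},\qquad \int e^{sx}g(x)\,dx=P(s)\int e^{sx}\psi(x)\,dx .
$$

Let $\varepsilon_n=n^{-1/2}m^{-5}$. For $a\in[0,1]$, let $Y(1)=0$, and let $Y(0)$ given $Z$ be Bernoulli with mean $\frac12+a\varepsilon_ng(X)$. For large $n$, these models belong to $\mathcal C(R,B)$. Since $\int e^x\psi\ge1$, equation (1) gives

$$
|\tau_a-\tau_{a'}|\ge c_1\varepsilon_n\varrho^m|a-a'| \tag{15}
$$

for a constant $c_1>0$.

*The data cannot separate these models.* Among the controls, $X^*$ has a density $p(w)\ge c_2/(1+w^4)$. The joint density of $(X^*,Y)$ is

$$
\tfrac12p(w)\pm\tfrac12a\nu\varepsilon_n(g*f)(w).
$$

The law among the treated does not depend on $a$. The $\chi^2$ divergence of one observation from the model $a=0$ is therefore at most

$$
C\varepsilon_n^2\int(1+w^4)(g*f)^2(w)\,dw .
$$

The Fourier transform of $g*f$ is $\mathsf T_m(\omega/\Omega)\hat\psi(\omega)\varphi(\omega)$, and it is supported in $[-\Omega,\Omega]$. On $[-1,1]$, the polynomial $\mathsf T_m$ and its first two derivatives are bounded by $m^4$, by Markov's polynomial inequality. The function $\hat\psi$ and its derivatives are bounded by one. By Plancherel's theorem, the last integral is $O(m^8)$.

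The divergence is thus $O(n^{-1}m^{-2})$. It follows that the total variation distance between the laws of the whole sample under $a$ and under $0$ tends to zero, uniformly in $a$.

*Conclusion.* By (15), any $J$ numbers come within $a_n(c)$ of $\tau_a$ only on a set of $a$ of measure at most

$$
\frac{2Ja_n(c)}{c_1\varepsilon_n\varrho^m}.
$$

This tends to zero if $c<(\log\varrho)/3$. Average the probability of success over $a\in[0,1]$, and replace the law of the sample by its law at $a=0$, at a cost of $o(1)$. The average tends to zero, so the largest probability of failure tends to one. $\square$
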